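# How far into the tail can k steps of multiscale bootstrap resampling reach?

Claude

*Autonomous unpublished manuscript*

## Summary

The multistep-multiscale bootstrap of Shimodaira (2004a, b) tests whether the mean of an exponential family lies in a region. It runs chains of parametric resampling and counts how many end in the region. Three steps give third-order accuracy at a fixed level. Here we determine, for every $k$, what $k$ steps can achieve at a small level $\alpha$.

We work near a smooth boundary point, in regular exponential families with bounded densities, at levels with $\log(1/\alpha)=O(n^{1-2\varepsilon})$ for some $\varepsilon>0$. A procedure sees only the final membership of polynomially many chains, whose resample sizes are at least $n^\varepsilon$. In this class, the best possible error in a $z$-value of size $z$, measured from the signed likelihood root, is of order $z^{k+1}n^{-k/2}$. Consequently, $k$ steps can give $p$-values with vanishing relative error down to level $\alpha$ if and only if $\log(1/\alpha)=o(n^{k/(k+2)})$. They can give a valid test with the limiting power of the likelihood ratio test if and only if $\log(1/\alpha)=o(n^{k/(k+1)})$.

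The upper bound is an explicit extrapolation formula. The lower bound comes from two fixed hypotheses on exponential means, whose bootstrap probabilities agree to any prescribed order for all chains of at most $k$ steps.

## 1. Introduction.

Consider a sample of size $n$ from an exponential distribution with mean $\mu$, and the hypothesis $\mu\le1$. Put $\lambda=\log\bar x$. The signed root of the likelihood ratio is $\sqrt n(\lambda+\lambda^2/6+\cdots)$. The $z$-value of the ordinary bootstrap probability is $\sqrt n(\lambda-\lambda^2/6+\cdots)$, apart from a term of order $n^{-1/2}$. When these values are near $z$, the bootstrap probability overstates the $p$-value by a factor of roughly $\exp\{z^3/(3\sqrt n)\}$. The factor tends to one at a fixed level, but not when $z$ is as large as $n^{1/6}$. Small levels, such as those used when many hypotheses are tested together, thus raise a question that fixed-level expansions do not answer.

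For the problem of regions (Efron and Tibshirani, 1998), Shimodaira (2002) corrected the bootstrap probability by varying the resample size. Shimodaira (2004a) then resampled from the resamples, and obtained second- and third-order accuracy in exponential families with two and three steps. The supporting calculations are in Shimodaira (2004b). The attraction of the method is that it needs only a resampling mechanism and a way to check membership in the region. Section 5 of Shimodaira (2004a) leaves open what more steps would accomplish. Shimodaira (2014) reached fourth order in the normal model by combining the multiscale and double bootstraps, and Terada and Shimodaira (2017) treated selective inference. These accuracy results concern fixed levels.

We show that each additional step yields exactly one more term in the expansion of the signed likelihood root in powers of the distance from the boundary. Table 1 shows the resulting ranges. No formula can extend them within the class of procedures defined in Section 2, even if the resample sizes are chosen adaptively.

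**Table 1.** *The goal is attainable with $k$ steps exactly when $\log(1/\alpha)=o(n^\beta)$, for the $\beta$ shown.*

| Goal | $k=1$ | $k=2$ | $k=3$ | $k=4$ | general $k$ |
|---|---|---|---|---|---|
| $p$-value with vanishing relative error | 1/3 | 1/2 | 3/5 | 2/3 | $k/(k+2)$ |
| valid test with full limiting power | 1/2 | 2/3 | 3/4 | 4/5 | $k/(k+1)$ |

The first row consists of the classical zones in which a truncated Cramér series is valid (Ibragimov and Linnik, 1971). Relative errors of the bootstrap were studied by Jing, Feuerverger and Robinson (1994) and Robinson and Skovgaard (1998). Those papers use the bootstrap distribution of a real-valued statistic, which is not available when only membership is observed.

Our formula borrows two ideas. Extrapolation to a negative sample size is due to Shimodaira (2008). Alternating binomial weights along a resampling chain come from iterated bias correction; see Hall and Martin (1988) and Koltchinskii (2021). The lower bound is a two-point argument in the manner of Le Cam, and its main content is the construction of the two points.

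Section 2 describes the setting, Section 3 the corrected $p$-value, and Section 4 the lower bound. Section 5 derives Table 1. The proofs of the lemmas and theorems are in the appendices.

## 2. Bootstrap procedures with $k$ steps.

Let $Y$ be the average of $n$ independent observations in $\mathbb R^p$ with mean $\mu$, and let $y$ be its observed value. Unlike Shimodaira (2004a), we do not multiply by $\sqrt n$. The hypothesis is $\mu\in\mathcal R$. We make two assumptions.

* **(A1)** The observations come from a regular exponential family with Lebesgue densities $\exp\{\theta'x-\psi(\theta)\}f_0(x)$. The densities are bounded in $x$, locally uniformly in $\theta$.
* **(A2)** $\mathcal R=\{G\le0\}$, where $G$ is a Borel function that is $C^\infty$ near a point $\mu^0$, with $G(\mu^0)=0$ and $\nabla G(\mu^0)\neq0$.

Throughout, $U$ is a sufficiently small neighborhood of $\mu^0$. Constants may depend on the family, the region and the fixed parameters, but not on $n$.

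Let $\theta(\mu)$ and $\Sigma(\mu)$ be the natural parameter and the covariance matrix, and put $\sigma(\mu)^2=\nabla G(\mu)'\Sigma(\mu)\nabla G(\mu)$. Let $D(\eta,\mu)$ be the Kullback–Leibler divergence $\mathrm{KL}(P_\eta\|P_\mu)$ for one observation. Then
$$
\partial_\eta D(\eta,\mu)=\theta(\eta)-\theta(\mu),\qquad
\partial_\mu D(\eta,\mu)=\Sigma(\mu)^{-1}(\mu-\eta).\tag{2.1}
$$
The signed likelihood root is
$$
\hat z_{\rm LR}(y)=\sqrt n\,r(y),\qquad
r(y)=\operatorname{sign}G(y)\,\Big\{2\inf_{\mu\in\partial\mathcal R}D(y,\mu)\Big\}^{1/2}.
$$
We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. By Lemma 3 below, $\bar\Phi(\hat z_{\rm LR})$ is a $p$-value with vanishing relative error whenever $\hat z_{\rm LR}=o(\sqrt n)$. It serves as our reference.

A *design* with $j$ steps is a list of resample sizes $n_1,\dots,n_j$. Its chain starts from $\eta_0=y$, and $\eta_i$ is the average of $n_i$ observations drawn with mean $\eta_{i-1}$. Put
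$$
t_i=1/n_i,\qquad T=t_1+\dots+t_j,\qquad w_i=t_i/T.
$$
The bootstrap probability and its normalized $z$-value are
$$
\tilde\alpha(y;w,T)=\Pr\{\eta_j\in\mathcal R\},\qquad
\zeta(y;w,T)=-\sqrt T\,\Phi^{-1}\{\tilde\alpha(y;w,T)\}.
$$

**Definition.** Fix $0<\varepsilon<1/2$ and $A>0$. A *$k$-step procedure* knows $n$ and makes at most $n^A$ queries. Each query names a design with at most $k$ steps and all $n_i\ge n^\varepsilon$. The answer is whether a fresh chain with that design ends in $\mathcal R$. The queries may depend on earlier answers, and the output is any measurable, possibly randomized, function of the answers.

We consider $z$-values $z=z_n$ in the range
$$
1\le z=O(n^{1/2-\varepsilon}),\qquad\text{and put}\qquad\Delta=z^{k+1}n^{-k/2}.\tag{2.2}
$$
Note that $\Delta=o(z)$.

## 3. A corrected $p$-value from $k$ steps.

The first lemma is a saddlepoint expansion of a familiar kind. We need it uniformly over all designs, however unbalanced.

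**Lemma 1.** *Assume (A1) and (A2), and fix $k$ and $N$. Uniformly over $y\in U$, small $|v|$, and designs with $j\le k$ steps and small $T$,*
$$
\sqrt T\,\Phi^{-1}\big(\Pr\{G(\eta_j)-G(y)\le v\}\big)=\sum_{l=0}^{N-1}Z_l(v;y,w)T^l+O(T^N).\tag{3.1}
$$
*The $Z_l$ are smooth in $(v,y)$, with derivatives bounded uniformly in $w$. Moreover, $Z_0=v/\sigma(y)+O(v^2)$, and $Z_0^2/2$ is the minimum of $\sum_iD(\eta_i,\eta_{i-1})/w_i$ over paths near $y$ with $\eta_0=y$ and $G(\eta_j)=G(y)+v$.*

Taking $v=-G(y)$ gives
$$
\zeta(y;w,T)=\sum_{l=0}^{N-1}\zeta_l(y,w)T^l+O(T^N),\qquad\zeta_l(y,w)=-Z_l(-G(y);y,w).\tag{3.2}
$$

We recover $r(y)$ from $\zeta_0$ by using $j$ equal short steps followed by one long step. The proportions are
$$
w(j,\rho)=(\underbrace{\rho,\dots,\rho}_{j},\,1-j\rho),\qquad 0\le j\le k-1,\qquad
\rho\in\Big\{\frac{i}{2k^2}:1\le i\le2k-1\Big\}.
$$
For an array $f(j,\rho)$ on this grid, define a number $\mathcal L_kf$ as follows.

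1. Form $\sum_{j=0}^{k-1}(-1)^j\binom{k}{j+1}f(j,\rho)$ at the $2k-1$ values of $\rho$.
2. Interpolate these values by a polynomial in $\rho$ of degree at most $2k-2$.
3. Delete the powers $\rho^l$ with $l\ge k$, and evaluate at $\rho=-1$.

Thus $\mathcal L_k$ is a linear functional whose coefficients depend only on $k$. It extrapolates to "minus one step of size minus one."

**Lemma 2.** *Assume (A1) and (A2). Then $r$ is smooth on $U$, $r=G/\sigma+O(G^2)$, and, uniformly on $U$,*
$$
\mathcal L_k\{\zeta_0(y,w(j,\rho))\}=r(y)+O(|r(y)|^{k+1}).
$$

As a check, apply $\mathcal L_3$ to the first term of the regression model (5.5) of Shimodaira (2004a), with the total scale set to one. The result is $\gamma_1(1+\gamma_3+4\gamma_3^2+\gamma_6)$, the first term of his corrected $z$-value (5.6).

The next lemma records standard properties of the signed root; see Barndorff-Nielsen (1986) and Jensen (1995).

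**Lemma 3.** *Assume (A1) and (A2). For some $c>0$, uniformly over $\mu\in\partial\mathcal R\cap U$ and $|x|\le c\sqrt n$,*
$$
\Pr\nolimits_\mu\{\hat z_{\rm LR}(Y)\ge x\}=\bar\Phi\big(x+O(n^{-1/2})\big).
$$
*If $\mu_n\to\mu^0$, then $\hat z_{\rm LR}(Y)-\sqrt n\,r(\mu_n)$ converges in law to $N(0,1)$ under $\mu_n$.*

We can now define the corrected $z$-value $\hat z_{[k]}$. Choose an integer $L\ge k$ such that $L/(lw_i)$ is an integer for every $l\le k$ and every entry $w_i$ of the proportions above. For a multiple $m$ of $L$, the sizes $m/(lw_i)$ form a design with proportions $w$ and $T=l/m$. Every bootstrap probability below is estimated by its frequency in $n^{k+1}$ chains.

*Choice of scale.* Put $m_0=L\lceil n^\varepsilon\rceil$. Estimate the one-step $z$-values $-\Phi^{-1}(\tilde\alpha)$ at the sizes $m_0,2m_0,4m_0,\dots$ not exceeding $n$. If the first has absolute value at least one, return $\pm\infty$ with its sign. Otherwise let $m$ be the first size at which the absolute value is at least one, or the last size if there is none.

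*Extrapolation.* With $\hat\zeta$ the estimate of $\zeta$, return
$$
\hat z_{[k]}=\sqrt n\sum_{l=1}^k(-1)^{l-1}\binom kl\,\mathcal L_k\{\hat\zeta(y;w(j,\rho),l/m)\}.\tag{3.3}
$$
If a frequency needed in (3.3) is $0$ or $1$, return $0$.

This is a $k$-step procedure with $O(n^{k+1}\log n)$ queries. It does not depend on the family, the region or the level. When the $p$-value is very small it uses resamples much smaller than $n$, so it never has to estimate the probability of a rare event.

**Theorem 1.** *Assume (A1), (A2) and (2.2). There are $C,c>0$ such that the following hold for large $n$.*

*(a) For every $y\in U$ with $|\hat z_{\rm LR}(y)|\le z$, we have $|\hat z_{[k]}-\hat z_{\rm LR}(y)|\le C\Delta$ with conditional probability at least $1-e^{-n}$.*

*(b) For every $\mu\in U$,*
$$
\Pr\nolimits_\mu\{\hat z_{\rm LR}\ge z+C\Delta\}-e^{-cn}\le\Pr\nolimits_\mu\{\hat z_{[k]}\ge z\}\le\Pr\nolimits_\mu\{\hat z_{\rm LR}\ge z-C\Delta\}+e^{-cn}.
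$$
*In particular, $\Pr_\mu\{\hat z_{[k]}\ge z\}=\bar\Phi\big(z+O(\Delta+n^{-1/2})\big)$ uniformly over $\mu\in\partial\mathcal R\cap U$.*

## 4. Two regions that $k$ steps cannot distinguish.

Put $K=k+1$. Index the coordinates by the pairs $b=(b_1,b_2)$ of nonnegative integers with $b_1+b_2\le K$, so that
$$
p=(k+2)(k+3)/2.
$$
Write $0$ for the pair $(0,0)$. The coordinates of an observation are independent exponential variables with means $\mu_b$, and $\mu^0=(1,\dots,1)$. We compare $\mathcal R_0=\{G_0\le0\}$ and $\mathcal R_1=\{G_1\le0\}$, where
$$
G_0(\mu)=\log\mu_0+\sum_{b\ne0}b_1\log\mu_b,\qquad
G_1(\mu)=\log\mu_0+g\big((\log\mu_b)_{b\ne0}\big),\tag{4.1}
$$
and $g$ is a polynomial to be chosen. The first hypothesis is particularly simple, since $G_0(Y)-G_0(\mu)$ is an exact pivot. Put $\sigma^2=1+\sum_bb_1^2$.

Each step multiplies each coordinate by an independent gamma variable with mean one. For a chain with $j$ steps, the variables $X_b=\log(\eta_{j,b}/y_b)$ are therefore independent and identically distributed, with a law that does not depend on $y$. Put
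$$
V_0=X_0+\sum_{b\neq0}b_1X_b,\qquad V_1=X_0+g\big((X_b)_{b\ne0}\big).
$$
For designs with at most $K$ steps, let $e_K(t)=t_1\cdots t_K$, where missing entries are zero. This product vanishes for every design with at most $k$ steps. The idea is to make it the only difference between the two regions.

**Lemma 4.** *Fix $M\ge K$. For every sufficiently small $|\delta|$ there is a polynomial $g$, with $g(0)=0$, such that for each $l\ge1$ the $l$th cumulants satisfy*
$$
\kappa_l(V_1)-\kappa_l(V_0)=(k+2)!\,\delta\,e_K(t)\,1\{l=k+2\}+O(T^{M+1}).\tag{4.2}
$$
*This holds uniformly over designs with at most $K$ steps as $T\to0$. Also $\kappa_l(V_i)=O(T^{\max(1,l-1)})$.*

Let $y_\lambda$ be the point whose coordinate $0$ is $e^\lambda$ and whose other coordinates are $1$. Let $r_i$ and $\zeta^{(i)}$ refer to $\mathcal R_i$.

**Theorem 2.** *For every $k$ and $M$ there are a polynomial $g$ and a constant $c_0>0$ with the following properties. For small $|\lambda|$, and uniformly over designs with at most $k$ steps and small $T$,*
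$$
|\zeta^{(1)}(y_\lambda;w,T)-\zeta^{(0)}(y_\lambda;w,T)|\le C(|\lambda|+\sqrt T)^M.\tag{4.3}
$$
*Nevertheless, $r_0(y_\lambda)=\lambda/\sigma+O(\lambda^2)$ and*
$$
r_0(y_\lambda)-r_1(y_\lambda)=c_0\lambda^{k+1}+O(|\lambda|^{k+2}).\tag{4.4}
$$

The regions do not depend on $n$, and the dimension does not depend on $M$. Theorem 2 gives the following converse to Theorem 1.

**Theorem 3.** *Fix $k$, $\varepsilon$ and $A$. There are regions of the form (4.1) and a constant $c>0$ such that the following hold for every $k$-step procedure, every $z$ as in (2.2), and large $n$.*

*(a) There is a point $y$, tending to $\mu^0$, at which both signed roots lie in $(0,z]$ and, for at least one of the two regions, the output differs from $\hat z_{\rm LR}(y)$ by more than $c\Delta$ with probability at least $1/3$.*

*(b) Suppose that $z\Delta/\log n\to\infty$ and that the output is a test. Suppose that, applied to $\mathcal R_1$, it rejects with probability at most $\bar\Phi(z)$ at every $\mu\in\partial\mathcal R_1$ in a fixed neighborhood of $\mu^0$. Then, applied to $\mathcal R_0$, it rejects with conditional probability at most $2/n$ at every $y$ with*
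$$
1\le\hat z_{\rm LR}(y)\le z+c\Delta.
$$

Part (b) requires no monotonicity or smoothness of the test. To be valid for $\mathcal R_1$, a test must accept $\mathcal R_0$ on data whose exact $p$-value is smaller than the level by a factor of about $\exp(cz\Delta)$.

## 5. The number of steps needed.

**Corollary.** *Let $\alpha=\bar\Phi(z)\to0$, with $z$ as in (2.2). Call a goal attainable if, for some $A$, one $k$-step procedure achieves it for every family and region satisfying (A1) and (A2), in every dimension.*

*(i) Consider the goal of a $p$-value whose ratio to $\bar\Phi(\hat z_{\rm LR}(y))$ tends to one in probability, uniformly over $y\in U$ with $|\hat z_{\rm LR}(y)|\le z$. It is attainable if and only if $\log(1/\alpha)=o(n^{k/(k+2)})$. In that case the test $\hat z_{[k]}\ge z$ has rejection probability $\alpha\{1+o(1)\}$ on $\partial\mathcal R\cap U$.*

*(ii) Consider the goal of a test that rejects with probability at most $\alpha$ on $\partial\mathcal R\cap U$ for large $n$, and whose power tends to $\Phi(h)$ whenever $\mu_n\to\mu^0$ and $\sqrt n\,r(\mu_n)=z+h$ with $h$ fixed. This is the limiting power of the likelihood ratio test. The goal is attainable if and only if $\log(1/\alpha)=o(n^{k/(k+1)})$.*

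*Proof.* Since $z^2\sim2\log(1/\alpha)$, the two conditions are $z\Delta\to0$ and $\Delta\to0$. The derivative of $-\log\bar\Phi(x)$ lies between $x$ and $1+|x|$. Hence (i) follows from Theorem 1 and Theorem 3(a).

For (ii), suppose first that $\Delta\to0$. Reject when $\hat z_{[k]}\ge z+(\Delta+n^{-1/2})^{1/2}$. Theorem 1(b) and Lemma 3 give both the level and the power. Conversely, suppose that $\Delta$ is bounded away from zero along a subsequence. There $z\Delta/\log n\to\infty$. By Theorem 3(b) and Lemma 3, the power for $\mathcal R_0$ is at most $\Phi(h-c\Delta)+o(1)$. ∎

At level $\alpha=\exp(-n^\beta)$, with $0<\beta<1$, the first goal thus needs $k>2\beta/(1-\beta)$ and the second needs $k>\beta/(1-\beta)$. If $\Delta\to\infty$, the choice $h=c\Delta/2$ shows that the power of a valid $k$-step test tends to zero at alternatives where that of the likelihood ratio test tends to one. We end with three remarks on scope.

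*Exact probabilities.* The obstruction is more than Monte Carlo error. Suppose that $|\lambda|=O(n^{-\varepsilon})$ and $n^{-A}\le T\le kn^{-\varepsilon}$. For large $M$, (4.3) shows that the exact bootstrap probabilities of the two regions have ratio $1+O(n^{-A})$, even when both are exponentially small.

*Very small resamples.* The condition $n_i\ge n^\varepsilon$ does not affect the exponents for procedures that must work uniformly over gamma families. An observation with known shape $\nu=\lceil n^\varepsilon\rceil$ is an average of $\nu$ exponentials. A procedure with arbitrary sizes $n_i\ge1$ then acts on exponential samples of size $n\nu$, with resample sizes at least $\nu$. Theorem 3 applies with $\Delta\nu^{-k/2}$ in place of $\Delta$, and $\varepsilon$ may be taken arbitrarily small.

*What is not covered.* The lower bound does not apply to procedures that record several memberships along one chain, or that branch, as the double bootstrap does. Also, $\hat z_{[k]}$ approximates the signed root itself. We do not claim that it has the third-order accuracy of Shimodaira's $p$-value at fixed levels.

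## Appendix A. Proofs of the lemmas.

### A.1. Proof of Lemma 1.

We use the saddlepoint expansion (Barndorff-Nielsen and Cox, 1979; Jensen, 1995). Under (A1), an average of $m$ observations with mean $\mu$ has, at $\eta$, the density
$$
(m/2\pi)^{p/2}\det\Sigma(\eta)^{-1/2}e^{-mD(\eta,\mu)}\Big\{1+\sum_{l=1}^{N-1}d_l(\eta)m^{-l}+O(m^{-N})\Big\}.\tag{A.1}
$$
The $d_l$ are smooth, and the remainder is uniform on compact sets.

Write $\eta_i=\eta_{i-1}+\sqrt{w_i}\,u_i$, and note that $n_iw_i=1/T$. By Chernoff's inequality, applied step by step, $u=(u_1,\dots,u_j)$ leaves any fixed neighborhood of zero with probability $O(e^{-c/T})$. In a small neighborhood, (A.1) shows that $u$ has density
$$
(2\pi T)^{-jp/2}e^{-\Psi(u)/T}\Big\{\sum_{l<N}A_l(u)T^l+O(T^N)\Big\},
$$
where $A_0>0$ and
$$
\Psi(u)=\sum_i\frac{D(\eta_i,\eta_{i-1})}{w_i}
=\sum_i\int_0^1(1-s)\,u_i'\,\Sigma(\eta_{i-1}+s\sqrt{w_i}\,u_i)^{-1}u_i\,ds.
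$$
These functions are smooth in $u$, $y$ and $(\sqrt{w_1},\dots,\sqrt{w_j})$, even where some $w_i$ vanish. The last vector ranges over a compact set, and $\Psi$ has a nondegenerate minimum at zero throughout. All estimates below are therefore uniform in $w$.

The function $V=G(\eta_j)-G(y)$ has gradient $(\sqrt{w_i}\,\nabla G(y))_i\ne0$ at $u=0$. Take $V$ as one coordinate, and integrate out the others over a small box by Laplace's method. Let $I(v)$ be the minimum of $\Psi$ on $\{V=v\}$. The quadratic approximation gives $I(v)=v^2/\{2\sigma(y)^2\}+O(v^3)$. Thus $x(v)=\operatorname{sign}(v)\sqrt{2I(v)}$ is a smooth change of variable. Apart from an event of probability $O(e^{-c/T})$, the variable $x(V)$ lies in a fixed interval around zero and has density
$$
(2\pi T)^{-1/2}\exp\Big\{-\frac{x^2}{2T}+\sum_{l<N}a_l(x)T^l+O(T^N)\Big\},
$$
with smooth $a_l$.

We seek $\chi(x)=x+\sum_{l=1}^N\chi_l(x)T^l$ and constants $c_l$ such that
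$$
\log\chi'(x)-\frac{\chi(x)^2-x^2}{2T}=\sum_{l<N}\{a_l(x)-c_l\}T^l+O(T^N).
$$
The coefficient of $T^l$ on the left is $-x\chi_{l+1}(x)$ plus a smooth expression in $\chi_1,\dots,\chi_l$ and their derivatives. Choose $c_l$ to make the equation hold at $x=0$. Division by $x$ then gives a smooth $\chi_{l+1}$.

It follows that the density of $\chi(x(V))$ is the $N(0,T)$ density times $\exp(\sum c_lT^l)\{1+O(T^N)\}$. The total mass is one, so the constant factor is itself $1+O(T^N)$. For sufficiently small $|v|$, the exceptional probability is negligible even relative to $T^N$ times either normal tail. Hence $\Pr\{V\le v\}$ and $\Pr\{V>v\}$ equal $\Phi(\pm\chi(x(v))/\sqrt T)$ with relative error $O(T^N)$. Inverting $\Phi$ on the smaller tail gives (3.1), with $Z_0=x(v)$ and $Z_l=\chi_l(x(v))$. ∎

### A.2. Proof of Lemma 2.

*Two inverse operators.* For smooth $f$ and small real $s$, define the Hopf–Lax type operators
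$$
H_sf(y)=\operatorname*{stat}_\eta\{f(\eta)+D(\eta,y)/s\},\qquad
H_s^{-1}f(y)=\operatorname*{stat}_\eta\{f(\eta)-D(y,\eta)/s\}.
$$
Here "stat" is the value at the stationary point near $y$, and both operators are the identity at $s=0$. By (2.1), the stationary points solve
$$
\theta(\eta)=\theta(y)-s\nabla f(\eta)\qquad\text{and}\qquad\eta=y+s\Sigma(\eta)\nabla f(\eta),
$$
respectively. They are locally unique, and both values are smooth in $(s,y)$. Solving the first equation recursively gives the Taylor series
$$
H_sf=f-\frac s2\nabla f'\Sigma\nabla f+\sum_{i\ge2}s^i\mathcal P_i(f),\tag{A.2}
$$
where $\mathcal P_i(f)$ is a polynomial in the derivatives of $f$, with coefficients smooth in $y$.

The operators are inverse to each other. Indeed,
$$
H_sH_s^{-1}f(y)=\operatorname*{stat}_{\eta,\eta'}\Big\{f(\eta')+\frac{D(\eta,y)-D(\eta,\eta')}s\Big\},
$$
$$
H_s^{-1}H_sf(y)=\operatorname*{stat}_{\eta,\eta'}\Big\{f(\eta')+\frac{D(\eta',\eta)-D(y,\eta)}s\Big\}.
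$$
In both cases, stationarity in $\eta$ forces $\eta'=y$ by (2.1), and the value is $f(y)$.

*A family containing both roots.* For integers $j\ge-1$, put $F_j(s,t)=H_s^jH_tG(y)$ and
$$
S(\xi)=F_j\big(\xi\rho,\ \xi(1-j\rho)\big)=\lambda-\frac{\sigma(y)^2}2\xi+\sum_{b=2}^kS_b(j,\rho)\xi^b+O(\xi^{k+1}),
$$
where $\lambda=G(y)$. Let $Q(j,\rho)$ be the square root of $2\operatorname{stat}_\xi\{\xi S(\xi)\}$ with the sign of $\lambda$, the stationary point being the one near zero.

For $j\ge0$ and $w=w(j,\rho)$, the quantity $\xi S(\xi)$ is the stationary value over paths of
$$
\xi G(\eta_{j+1})+\sum_iD(\eta_i,\eta_{i-1})/w_i.
$$
Its derivative in $\xi$ is $G(\eta_{j+1})$. Thus $\xi$ is a Lagrange multiplier for the minimum in Lemma 1, and local uniqueness gives $Q(j,\rho)=\zeta_0(y,w(j,\rho))$.

For $j=\rho=-1$ we have instead
$$
\xi S(\xi)=\xi H_{-\xi}^{-1}G(y)=\operatorname*{stat}_\eta\{\xi G(\eta)+D(y,\eta)\}.
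$$
The infimum defining $r(y)$ is attained near $\mu^0$, since $D(y,\mu)$ is strictly convex in $\theta(\mu)$ with its minimum at $\mu=y$. Therefore $Q(-1,-1)=r(y)$.

Regard $\lambda$ as a free variable for the moment. The stationary value is $\lambda^2$ times a smooth positive function, so $Q$ is smooth and
$$
Q(j,\rho)=\frac{\lambda}{\sigma(y)}+\sum_{a=2}^k\lambda^aQ_a(j,\rho)+O(|\lambda|^{k+1}).\tag{A.3}
$$
This proves the first two assertions of the lemma. Each $Q_a$ is a polynomial in the $S_b$. The substitution $(\lambda,\xi,S_b)\mapsto(c\lambda,c\xi,c^{1-b}S_b)$ multiplies $\xi S$ by $c^2$. Hence every monomial $\prod_iS_{b_i}$ in $Q_a$ satisfies
$$
\sum_i(b_i-1)=a-1,\qquad\text{and so}\qquad\sum_ib_i\le2(a-1).\tag{A.4}
$$

*Degrees in $j$ and $\rho$.* We claim that the Taylor coefficient of $s^at^b$ in $F_j$ is a polynomial in $j\ge-1$ of degree at most $a$. This is clear for $a=0$. By (A.2) and $F_{j+1}=H_sF_j$, the coefficient of $s^a$ in $F_{j+1}-F_j$ is a sum of products of $y$-derivatives of coefficients of $F_j$ whose powers of $s$ total at most $a-1$. By induction it has degree at most $a-1$ in $j$, and summation over $j$ proves the claim.

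Consequently $S_b(j,\rho)$ is a combination of monomials $j^i\rho^l$ with $i\le l\le b$. By (A.4), $Q_a$ is a combination of such monomials with $i\le l\le2k-2$.

Next, $F_{-1}(s,s)=G(y)$, so every homogeneous part of $F_{-1}$ of positive degree is divisible by $t-s$. For $j=-1$ our substitution gives $t-s=\xi$. Hence $S_b(-1,\rho)$ has degree at most $b-1$ in $\rho$. By (A.4), $Q_a(-1,\rho)$ has degree at most $k-1$.

Now apply $\mathcal L_k$ to $Q_a$. The interpolation in $\rho$ is exact. For $l<k$, the coefficient of $\rho^l$ has degree less than $k$ in $j$. Its $k$th difference vanishes, so the alternating sum returns its value at $j=-1$. As $Q_a(-1,\rho)$ has no higher powers, $\mathcal L_kQ_a=Q_a(-1,-1)$. Also $\mathcal L_k1=1$. The lemma follows from (A.3). ∎

### A.3. Proof of Lemma 3.

Let $\mu\in\partial\mathcal R\cap U$. By definition $D(\eta,\mu)\ge r(\eta)^2/2$. Equality holds for nearby $\eta$ on the line through $\mu$ with direction $\Sigma(\mu)\nabla G(\mu)$. Indeed, (2.1) shows that $\mu$ is then the locally unique stationary point of $D(\eta,\cdot)$ on $\partial\mathcal R$. Since $r$ takes all small values on this line, the minimum of $D(\eta,\mu)$ subject to $r(\eta)=v$ is $v^2/2$.

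Apply Lemma 1 with $r$ in place of $G$, with $N=1$, and with one step of size $n$ from $\mu$. Then $Z_0=v$, which gives the first assertion. The second follows from the central limit theorem and the delta method, because $\nabla r'\Sigma\nabla r=1$ at $\mu^0$. ∎

### A.4. Proof of Lemma 4.

*The cumulant map.* Let $\pi_j=t_1^j+\dots+t_K^j$. Stirling's series gives
$$
\log Ee^{sX_b}\sim\sum_{j\ge1}q_j(s)\pi_j,\qquad
q_j(s)=\frac{(-1)^{j+1}}{j(j+1)}\{B_{j+1}(s)-B_{j+1}(0)\},\tag{A.5}
$$
where $B_j$ is the Bernoulli polynomial. This means that each cumulant has the indicated expansion, with remainder $O(T^{M+1})$ after degree $M$ in $t$. We use only that $q_j$ has degree exactly $j+1$. In particular, the $l$th cumulant of $X_b$ has order at least $\max(1,l-1)$ in $t$.

Write $X=(X_b)_{b\ne0}$. For a polynomial $g$, the cumulants of $g(X)$ are polynomials in those of $X$, so we may work with formal series in $t$. By the formula of Leonov and Shiryaev (1959), a joint cumulant of $l$ monomials is a sum, over the partitions of their factors that connect all $l$ monomials, of the products of the joint cumulants of the blocks. A connecting partition satisfies $\sum_B(|B|-1)\ge l-1$. Hence $\kappa_l(g(X))$ has order at least $l-1$ in $t$. When $g(0)=0$, the mean has order at least one. This will give the last assertion of the lemma.

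Let $\mathcal A$ be the algebra spanned by the terms $\xi^aq(t)$, where $q$ is a homogeneous symmetric polynomial in $t_1,\dots,t_K$ and $0\le a\le\deg q$. All terms of degree greater than $M$ in $t$ are set to zero. This algebra is finite-dimensional. It is generated by
$$
\pi_{j,a}=\xi^a\pi_j,\qquad1\le j\le K,\quad0\le a\le j.
$$
By the preceding paragraph,
$$
\Gamma(g)=\sum_{l\ge1}\kappa_l(g(X))\,\xi^{l-1}/l!
$$
defines a polynomial map from the polynomials $g$ of degree at most $2M$ into $\mathcal A$.

We show that its derivative at $g_0(x)=\sum_{b\neq0}b_1x_b$ is onto. The implicit function theorem then gives, for small $|\delta|$, a polynomial $g$ with
$$
\Gamma(g)=\Gamma(g_0)+\delta\,\xi^Ke_K(t).
$$
The constant term shows that $g(0)=0$. Adding the independent variable $X_0$ to both sides gives (4.2).

*The derivative.* The derivative in the direction $f$ is $E\{f(X)e^{\xi g_0(X)}\}/Ee^{\xi g_0(X)}$. Its image is therefore spanned by the coefficients, in $s=(s_b)_{b\ne0}$, of
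$$
\mathcal E(s)=\exp\Big[\sum_{j=1}^M\pi_j\sum_{b\ne0}\{q_j(b_1\xi+s_b)-q_j(b_1\xi)\}\Big]
=\exp\Big[\sum_{j=1}^M\sum_{a=0}^j\xi^a\pi_j\,W_{j,a}(s)\Big].
$$
With coefficients in $\mathcal A$, this is a polynomial in $s$ of degree at most $2M$. The polynomial $W_{j,a}$ has degree at most $j+1-a$. Its part $W^*_{j,a}$ of that degree is a nonzero multiple of $\sum_{b\ne0}b_1^as_b^{j+1-a}$.

The $W^*_{j,a}$ with $j\le K$ are algebraically independent. To see this, evaluate their Jacobian matrix at $s_b=b_2$. Up to nonzero row factors, it is the square matrix with entries $b_1^ab_2^{j-a}$. If it were singular, a nonzero polynomial in two variables, of degree at most $K$ and without constant term, would vanish at all $b\ne0$. It would then vanish on the whole triangular grid. This is impossible, because the basis $\binom{b_1}{i}\binom{b_2}{l}$, $i+l\le K$, has a triangular evaluation matrix on the grid with unit diagonal.

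Give $\pi_{j,a}$ the weight $j+1-a$, and extend weights additively to formal monomials $\pi^\nu=\prod\pi_{j,a}^{\nu_{j,a}}$. For $j>K$, the term $\xi^a\pi_j$ is a combination of monomials with at least two factors. Each of these has weight at least $j+2-a$, which exceeds the degree of $W_{j,a}$. Expanding the exponential therefore gives
$$
\mathcal E(s)=\sum_\nu\pi^\nu\Big\{\frac{(W^*)^\nu}{\nu!}+\text{terms of degree less than the weight of }\pi^\nu\Big\},
$$
where $(W^*)^\nu$ is homogeneous of degree equal to that weight.

Let $\ell$ be a nonzero linear functional on $\mathcal A$. Let $\omega$ be the largest weight of a monomial with $\ell(\pi^\nu)\ne0$. The part of $\ell(\mathcal E(s))$ of degree $\omega$ is
$$
\sum_{\nu:\ \text{weight }\omega}\ell(\pi^\nu)\,(W^*)^\nu/\nu!,
$$
which is nonzero by algebraic independence. Thus no nonzero functional annihilates the image of the derivative, and the derivative is onto. ∎

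## Appendix B. Proofs of the theorems.

### B.1. Proof of Theorem 1.

Fix $y\in U$. By Hoeffding's inequality, all the $O(\log n)$ frequencies are within $n^{-k/2}$ of their expectations, except with probability at most $e^{-n}$. We work outside this exceptional event.

By Lemmas 1 and 2, the exact one-step $z$-value at size $m$ is
$$
\sqrt m\,r(y)\{1+O(|r(y)|)\}+O(m^{-1/2}).
$$
Take $U$ small and $n$ large. An estimate of absolute value at least one then implies that $\sqrt m\,|r|\ge1/2$, and its sign is that of $r$. An estimate of absolute value less than one implies that $\sqrt m\,|r|\le2$.

If the procedure returns $\pm\infty$, it follows that $\pm\hat z_{\rm LR}\ge\frac12\sqrt{n/m_0}$. This bound is of larger order than $z$.

Otherwise the selected $m$ satisfies
$$
|r|\le2m_0^{-1/2},\qquad\sqrt m\,|r|\le3,\qquad m^{-1/2}\le2(|r|+n^{-1/2}).
$$
By (3.2), the probabilities used in (3.3) are then bounded away from $0$ and $1$. Hence
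$$
\hat\zeta-\zeta=O(m^{-1/2}n^{-k/2})=O(m^{-(k+1)/2}).
$$
The sum over $l$ in (3.3) removes the powers $T,\dots,T^{k-1}$ from (3.2) and leaves $\zeta_0+O(m^{-k})$. Lemma 2 now gives
$$
|\hat z_{[k]}-\hat z_{\rm LR}|\le C\sqrt n\,\big(|r|^{k+1}+m^{-(k+1)/2}\big)\le C'(1+|\hat z_{\rm LR}|)^{k+1}n^{-k/2}.\tag{B.1}
$$
This proves (a).

Since $|r|\le2m_0^{-1/2}$, the right side of (B.1) is $o(1+|\hat z_{\rm LR}|)$. So when $|\hat z_{\rm LR}|\ge2z$, the output has the same sign as $\hat z_{\rm LR}$ and absolute value greater than $z$. When $|\hat z_{\rm LR}|<2z$, the error is $O(\Delta)$. For $\mu$ in a smaller neighborhood, $Y$ leaves $U$ with exponentially small probability. This proves the two inequalities in (b). The last assertion follows from Lemma 3, since $e^{-cn}$ is negligible compared with $n^{-1/2}\varphi(2z)$. ∎

### B.2. Proof of Theorem 2.

We may assume that $M\ge K$. Take $g$ from Lemma 4, with $\delta\ne0$ of sign $(-1)^k$. By (4.2) with $l=2$, both $V_i$ have variance $\sigma^2T+O(T^2)$. Hence $\sigma(y_\lambda)=\sigma$ for both regions, and Lemma 2 gives $r_0(y_\lambda)=\lambda/\sigma+O(\lambda^2)$.

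The bootstrap probability of $\mathcal R_i$ at $y_\lambda$ is $\Pr\{V_i\le-\lambda\}$. Let $Z_l^{(i)}(v)$ be the coefficients in Lemma 1 at $y=\mu^0$. Then
$$
\zeta^{(i)}(y_\lambda;w,T)=-\sum_{l<M}Z_l^{(i)}(-\lambda)T^l+O(T^M).\tag{B.2}
$$
We compare the Taylor coefficients of these functions by means of moments.

Fix the proportions $w$ of a design with at most $K$ steps. Let $\tau=\sqrt T$ tend to zero by multiplying all the sizes by an integer. Put $F_i(x)=\Pr\{V_i\le\sigma\tau x\}$. Lemma 1 and Taylor's formula give, for $|x|\le\log(1/\tau)$,
$$
\Phi^{-1}(F_i(x))=x+\sum_{d=1}^{M-1}\tau^dP_d^{(i)}(x)+O\big(\tau^M(1+|x|)^{M+1}\big).\tag{B.3}
$$
Here $\tau^{d+1}P^{(i)}_d(x)$ collects the Taylor terms $v^aT^l$ of (3.1) with $a+2l=d+1$, evaluated at $v=\sigma\tau x$. In particular, $P_d^{(i)}$ has degree at most $d+1$.

For a polynomial $q$ of degree at most $M+1$, put
$$
J(q)=Eq\Big(\frac{V_1}{\sigma\tau}\Big)-Eq\Big(\frac{V_0}{\sigma\tau}\Big)=-\int q'(x)\{F_1(x)-F_0(x)\}\,dx.
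$$
By Lemma 4, the cumulants of $V_i/(\sigma\tau)$ tend to those of $N(0,1)$. Moments are polynomials in cumulants, and $e_K(t)=\tau^{2k+2}e_K(w)$. Hence (4.2) gives
$$
J(q)=\delta e_K(w)\sigma^{-k-2}\tau^k\Big\{\int q^{(k+2)}\varphi+o(1)\Big\}+O(\tau^{M+1}).\tag{B.4}
$$

On the other hand, suppose that the polynomials in (B.3) agree at all orders below $d$, and put $P=P_d^{(1)}-P_d^{(0)}$. Then
$$
\tau^{-d}J(q)\to-\int q'P\varphi.\tag{B.5}
$$
On $|x|\le\log(1/\tau)$, this follows from (B.3) and dominated convergence. The complement has probability smaller than every power of $\tau$, again by (B.3). Its contribution is negligible by the Cauchy–Schwarz inequality, since all moments of $V_i/\tau$ are bounded.

Suppose first that the design has at most $k$ steps, so that $e_K(w)=0$. Compare (B.4) with (B.5), taking $q'=P$. Induction on $d$ gives $P_d^{(1)}=P_d^{(0)}$ for all $d\le M-1$. Thus the Taylor coefficients of $v^aT^l$ agree whenever $a+2l\le M$. The remainders in Lemma 1 and in Taylor's formula are uniform in $w$, so (B.2) gives (4.3).

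For a design with $K$ steps, the same induction gives agreement for $d<k$. For $d=k$, use $\int q^{(k+2)}\varphi=\int q'\,\mathrm{He}_{k+1}\varphi$, where $\mathrm{He}_{k+1}$ is the monic Hermite polynomial. We obtain
$$
P_k^{(1)}-P_k^{(0)}=-\delta e_K(w)\sigma^{-k-2}\,\mathrm{He}_{k+1}.
$$
The leading coefficient is the one that belongs to $Z_0$. For every design with at most $K$ steps, therefore,
$$
\zeta_0^{(0)}(y_\lambda,w)-\zeta_0^{(1)}(y_\lambda,w)=c_0\,e_K(w)\lambda^{k+1}+O(|\lambda|^{k+2}),\qquad c_0=|\delta|\sigma^{-2k-3}.
$$

Finally apply Lemma 2 with $K$ in place of $k$. The array $e_K(w(j,\rho))$ is zero for $j<k$ and equals $\rho^k(1-k\rho)$ for $j=k$. Hence $\mathcal L_Ke_K=(-1)^k(-1)^k=1$, and (4.4) follows. ∎

### B.3. Proof of Theorem 3.

Take the regions of Theorem 2 with $M\varepsilon/2\ge A+2$, and put $c=c_0\sigma^{k+1}/3$.

*The answers have nearly the same law.* Let $\lambda$ satisfy $1\le\sqrt n\,r_0(y_\lambda)\le2z$. Then $\lambda\geq c'n^{-1/2}$ and $\lambda=O(n^{-\varepsilon})$. Let $\mathcal B$ be the ball of radius $n^{-A-2}$ about $y_\lambda$. Every permitted design has $T\le kn^{-\varepsilon}$. By (4.3) and the smoothness in $y$ of the coefficients in (3.2),
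$$
|\zeta^{(1)}(y;w,T)-\zeta^{(0)}(y_\lambda;w,T)|\le Cn^{-A-2},\qquad y\in\mathcal B.
$$
Between these two values, the derivative of $\bar\Phi(\zeta/\sqrt T)$ with respect to $\zeta$ is $O(1/\lambda)$. This is immediate if $T\ge\lambda^2$. If $T<\lambda^2$, both values are at least $\lambda/(2\sigma)$, and $T^{-1/2}\varphi\{\lambda/(2\sigma\sqrt T)\}=O(1/\lambda)$.

The bootstrap probabilities therefore differ by $O(n^{-A-3/2})$, uniformly over the permitted designs. Couple the two runs of the procedure query by query. With at most $n^A$ queries, we obtain, for large $n$ and all $y\in\mathcal B$,
$$
\big\|\text{law of output at }(\mathcal R_1,y)-\text{law of output at }(\mathcal R_0,y_\lambda)\big\|_{\rm TV}\le1/n.\tag{B.6}
$$

*Part (a).* Choose $\lambda$ with $\sqrt n\,r_0(y_\lambda)=z$. By (4.4),
$$
\sqrt n\,r_1(y_\lambda)=z-\{3c+o(1)\}\Delta.
$$
The closed intervals of radius $c\Delta$ about the two signed roots are disjoint. By (B.6), for one of the regions the output misses its interval with probability at least $(1-1/n)/2\ge1/3$.

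*Part (b).* The family is invariant under rescaling of its coordinates. Hence, for $\mathcal R_0$, both the bootstrap probabilities and the signed root depend on $y$ only through $G_0(y)$, and the signed root is increasing in $G_0(y)$. It suffices to consider $y_\lambda$ with $1\le\sqrt n\,r_0(y_\lambda)\le z+c\Delta$. Let $\Pi$ be the conditional rejection probability for $\mathcal R_0$ at this point.

The function $r_1(y_\lambda)$ is increasing for small $\lambda$. Applying (4.4) at the upper end of the range gives
$$
0<\sqrt n\,r_1(y_\lambda)\le z-c\Delta.
$$
Let $\mu\in\partial\mathcal R_1$ attain the infimum that defines $r_1(y_\lambda)$. Then $\mu\to\mu^0$, and on $\mathcal B$,
$$
nD(y,\mu)\le(z-c\Delta)^2/2+o(1).
$$
By (A.1), $\Pr_\mu\{Y\in\mathcal B\}\ge n^{-C}\exp\{-(z-c\Delta)^2/2\}$. By (B.6), the test applied to $\mathcal R_1$ rejects with conditional probability at least $\Pi-1/n$ throughout $\mathcal B$. Its validity at $\mu$ thus requires
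$$
(\Pi-1/n)\,n^{-C}e^{-(z-c\Delta)^2/2}\le\bar\Phi(z)\le e^{-z^2/2}.
$$
Since $\Delta=o(z)$, we conclude that $\Pi\le1/n+n^Ce^{-cz\Delta/2}$. This is at most $2/n$ for large $n$, because $z\Delta/\log n\to\infty$. ∎
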